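# Short Proofs for the Stepping Framework of Answer-Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stepping method of Oetsch, Pührer, and Tompits rests on a soundness and completeness theorem for finite ground programs with disjunction and arbitrary abstract constraints. A successful computation ends in an answer set, and every answer set can be reached from every state of the program that agrees with it. We prove this theorem from the definitions, using one short lemma and a maximality argument. The proof needs neither the characterisation of answer sets by unfounded sets nor a separate theorem on updating these sets. The same lemma gives a short proof of the companion theorem on stable computations: a computation between stable states can be made stable throughout if the added rules form a normal and absolutely tight program. The convexity assumption in the original version of that theorem is not needed.

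## 1 Introduction

In answer-set programming (ASP), a program describes its solutions without prescribing an order of evaluation. *Stepping* (Oetsch et al. 2018) nevertheless lets a programmer inspect a program one rule at a time. Each step selects an active rule and fixes the truth values of its undecided atoms. The resulting sequence of states is called a *computation*. For illustration, take the program

$$r_1:\ a\leftarrow \qquad\quad r_2:\ b\leftarrow \qquad\quad r_3:\ c\leftarrow\langle\{a,b\},\{\emptyset,\{a,b\}\}\rangle,$$

where the body of $r_3$ says that $a$ and $b$ have the same truth value. Its answer set is $\{a,b,c\}$. If we apply $r_1,r_2,r_3$ in this order, every state is *stable*, i.e., its true atoms form an answer set of the rules applied so far. We may also begin with $r_3$ and make all three atoms true at once. Then $a$ and $b$ lack support until the two facts have been applied. States record such missing support in the form of *unfounded sets*.

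The main theorem about this framework is its soundness and completeness (Oetsch et al. 2018, Theorems 2 and 3). The original completeness proof is an induction. Its base case invokes a characterisation of answer sets by unfounded sets from an earlier paper. Its step case relies, through a corollary, on a theorem about how unfounded sets change.

We give a proof with one lemma. Given a target answer set, we *define* the next state by restricting the target to the atoms seen so far, and we check that this is a legal step. A longest computation that agrees with the target must then have reached it, directly by the definition of an answer set. The theorem is obtained in full: heads may be disjunctive, constraints need not be convex, and the initial state need not be empty or stable.

The longest proof in the original paper is that of its Theorem 5. This theorem says that unstable states can be avoided between two stable states if the added rules are normal, convex, and absolutely tight. We prove it by choosing, at each step, a rule whose body needs no new true atom. This choice also makes convexity unnecessary.

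### Outline

Section 2 fixes the language and its semantics. Section 3 recalls states and computations and contains all proofs. Section 4 compares the proofs with earlier ones and identifies the borrowed ideas. Section 5 concludes.

## 2 Background

The definitions in this section are those used by Oetsch et al. (2018). Numbers of results in that paper refer to its arXiv version.

### 2.1 Syntax and Satisfaction

An *interpretation* is a set of ground atoms. We write $I|_D$ for $I\cap D$ and say that $I$ and $J$ *coincide on* $D$ if $I|_D=J|_D$.

An *abstract-constraint atom*, or *C-atom*, is a pair $A=\langle D_A,C_A\rangle$ with a finite set $D_A$ of atoms, its *domain*, and $C_A\subseteq 2^{D_A}$. We write $I\models A$ if $I|_{D_A}\in C_A$. A *C-literal* is a C-atom $A$ or an expression $\mathit{not}\ A$. The latter has domain $D_A$ and is satisfied exactly when $A$ is not. For a set $M$ of C-literals, $I\models M$ means that $I$ satisfies all members of $M$, and $I\models^\exists M$ means that it satisfies at least one.

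A *C-rule* $r$ consists of a finite set $H(r)$ of C-atoms, its *head*, and a finite set $B(r)$ of C-literals, its *body*. It is *active* under $I$ if $I\models B(r)$. It is *satisfied* by $I$ if it is inactive under $I$ or $I\models^\exists H(r)$. A *C-program* is a finite set of C-rules. It is *normal* if each head consists of exactly one C-atom. The domain of a body, a rule, or a program, written $D_{B(r)}$, $D_r$, or $D_P$, is the union of the domains of its C-literals.

### 2.2 Answer Sets and External Support

Let $P^I$ be the set of rules of $P$ that are active under $I$.

**Definition 1** (Oetsch et al. 2012). A set $K\subseteq I$ *satisfies $(\star)$ for $P$ and $I$* if

> $(\star)$ every $r\in P^I$ with $K\models B(r)$ has some $A\in H(r)$ with $K\models A$ and $K|_{D_A}=I|_{D_A}$.

The interpretation $I$ is an *answer set* of $P$, written $I\in AS(P)$, if it satisfies all rules of $P$ and no proper subset of $I$ satisfies $(\star)$ for $P$ and $I$.

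Rules outside $P^I$ are satisfied by $I$ and play no part in $(\star)$. Hence

$$I\in AS(P)\quad\text{iff}\quad I\in AS(P^I).\tag{1}$$

**Definition 2** (Oetsch et al. 2012). A C-rule $r$ is an *external support* for a set $X$ of atoms with respect to $I$ if

- $I\models B(r)$ and $I\setminus X\models B(r)$,
- some $A\in H(r)$ has $X|_{D_A}\neq\emptyset$ and $I|_{D_A}\subseteq Z$ for some $Z\in C_A$, and
- every $A\in H(r)$ with $I\models A$ has $(X\cap I)|_{D_A}\neq\emptyset$.

If no rule of $P$ is such a support, $X$ is *unfounded* in $P$ with respect to $I$.

These conditions inspect $I$ and $X$ only inside $D_r$. This is all we use about external support, and we call it *locality*: replacing $I$ and $X$ by sets that coincide with them on $D_r$ changes neither the truth of the C-literals of $r$ nor whether $r$ is an external support.

## 3 Computation Framework

Definitions 3 to 6 are due to Oetsch et al. (2018). None of their results is used in the proofs.

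### 3.1 States

**Definition 3.** A *state structure* $S=\langle P_S,I_S,I_S^-,\Upsilon_S\rangle$ consists of a set of C-rules, two disjoint sets of atoms, and a family of sets of atoms. Its *domain* is $D_S=I_S\cup I_S^-$. It is a *state* if

- (S1) $I_S\models B(r)$ and $I_S\models^\exists H(r)$ for all $r\in P_S$,
- (S2) $D_r\subseteq D_S$ for all $r\in P_S$, and
- (S3) $\Upsilon_S$ consists of the subsets of $I_S$ that are unfounded in $P_S$ with respect to $I_S$.

A state is *stable* if $I_S\in AS(P_S)$. The *empty state* is $\langle\emptyset,\emptyset,\emptyset,\{\emptyset\}\rangle$.

We say that $S$ *agrees with* an interpretation $I$ if $I_S\subseteq I$ and $I\cap I_S^-=\emptyset$. Equivalently, $I_S=I\cap D_S$ and $I_S^-=D_S\setminus I$. In view of (S3), a state that agrees with $I$ is determined by its rules and its domain.

### 3.2 Computations

**Definition 4.** A state structure $S'$ is a *successor* of a state $S$ if there are a C-rule $r\notin P_S$ and sets $\Delta,\Delta^-\subseteq D_r$ such that

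- (i) $P_{S'}=P_S\cup\{r\}$,
- (ii) $I_{S'}=I_S\cup\Delta$, $\ I_{S'}^-=I_S^-\cup\Delta^-$, and $D_S\cap(\Delta\cup\Delta^-)=\emptyset$,
- (iii) $D_r\subseteq D_{S'}$,
- (iv) $I_S\models B(r)$,
- (v) $I_{S'}\models B(r)$ and $I_{S'}\models^\exists H(r)$, and
- (vi) $\Upsilon_{S'}$ consists of those sets $X\cup\Delta'$, with $X\in\Upsilon_S$ and $\Delta'\subseteq\Delta$, for which $r$ is not an external support with respect to $I_{S'}$.

A *computation* is a sequence $S_0,\dots,S_n$ of states in which each $S_{i+1}$ is a successor of $S_i$. It is *rooted* if $S_0$ is the empty state and *stable* if all its states are stable.

The following lemma supplies every step that we take.

**Lemma 1.** *Let $S$ be a state that agrees with $I$. Let $r\notin P_S$ be a C-rule that is satisfied by $I$ and active under both $I$ and $I_S$. Then there is a state $S+r$ with rules $P_S\cup\{r\}$ and domain $D_S\cup D_r$ that agrees with $I$, and it is a successor of $S$.*

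*Proof.* Put $D=D_S\cup D_r$ and $J=I\cap D$. Define

$$S+r=\langle P_S\cup\{r\},\ J,\ D\setminus I,\ \Upsilon\rangle,$$

where $\Upsilon$ is the family prescribed by (S3). The set $J$ coincides with $I_S$ on $D_S$ and with $I$ on $D_r$. This gives (S1), and (S2) and (S3) hold by construction.

Take $\Delta=(D_r\setminus D_S)\cap I$ and $\Delta^-=(D_r\setminus D_S)\setminus I$. Then (i)–(iii) hold by construction, (iv) is a hypothesis, and (v) is part of (S1).

Since $J$ is the disjoint union of $I_S$ and $\Delta$, the sets $X\cup\Delta'$ with $X\in\Upsilon_S$ and $\Delta'\subseteq\Delta$ are the sets $Y\subseteq J$ with $Y\cap I_S\in\Upsilon_S$. On $D_S$, any $Y\subseteq J$ coincides with $Y\cap I_S$, and $J$ coincides with $I_S$. By locality, these sets are therefore exactly the subsets of $J$ that are unfounded in $P_S$ with respect to $J$. Discarding those for which $r$ is an external support leaves $\Upsilon$, which is (vi). ∎

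### 3.3 Soundness and Completeness

**Definition 5.** A computation with last state $S$ is a computation *for* a C-program $P$ if $P_S\subseteq P$. It has *succeeded for* $P$ if, in addition, $P^{I_S}\subseteq P_S$ and $S$ is stable.

We can now prove the main theorem.

**Theorem 1** (Oetsch et al. 2018, Theorems 2 and 3). *Let $P$ be a C-program.*

*(a) If a computation $S_0,\dots,S_n$ has succeeded for $P$, then $I_{S_n}\in AS(P)$.*

*(b) Let $I\in AS(P)$, and let $S_0$ be a state with $P_{S_0}\subseteq P$ that agrees with $I$. Then there is a computation $S_0,\dots,S_n$ that has succeeded for $P$, with $P_{S_n}=P^I$ and $I_{S_n}=I$.*

*Proof.* (a) Put $I=I_{S_n}$. Success gives $P^I\subseteq P_{S_n}\subseteq P$, so $P_{S_n}=P^I$ by (S1). As $S_n$ is stable, (1) gives $I\in AS(P)$.

(b) Consider the computations for $P$ that start in $S_0$ and end in a state agreeing with $I$. The one-element sequence $S_0$ is among them. There is a longest one, since each step adds a new rule of the finite set $P$. Let $S$ be its last state. Then

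$$\text{every } r\in P^I \text{ with } I_S\models B(r) \text{ belongs to } P_S,\tag{2}$$

because otherwise Lemma 1 would let us append $S+r$.

By (S1), each rule in (2) has some $A\in H(r)$ with $I_S\models A$. Moreover, $I_S$ coincides with $I$ on $D_A\subseteq D_S$. Thus $I_S$ satisfies $(\star)$ for $P$ and $I$. Since $I$ is an answer set, $I_S=I$.

Now (2) reads $P^I\subseteq P_S$, so $P_S=P^I$ by (S1). Finally, $S$ is stable by (1). ∎

The empty state agrees with every interpretation, which gives the following consequence.

**Corollary 1.** *The answer sets of a C-program $P$ are exactly the final interpretations of the rooted computations that have succeeded for $P$.*

### 3.4 Stable Computations

We next consider when unstable intermediate states can be avoided.

**Definition 6.** For a set $M$ of C-literals, let

$$\mathit{posOcc}(M)=\bigcup\{X\mid X\subseteq D_L \text{ and } X\models L \text{ for some } L\in M\}.$$

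The *positive dependency graph* $G(P)$ has vertex set $D_P$. It has an edge from $a$ to $b$ whenever $a\in\mathit{posOcc}(H(r))$ and $b\in\mathit{posOcc}(B(r))$ for some $r\in P$. The C-program $P$ is *absolutely tight* if $G(P)$ is acyclic.

The original definition first replaces each $\mathit{not}\ A$ by $\langle D_A,2^{D_A}\setminus C_A\rangle$, which yields the same sets. Directly from the definition,

$$L\in M \text{ and } I\models L\quad\text{imply}\quad I|_{D_L}\subseteq\mathit{posOcc}(M).\tag{3}$$

The next result is Theorem 5 of Oetsch et al. (2018) without the assumption that $P_\Delta$ is convex.

**Theorem 2.** *Let $S_0,\dots,S_n$ be a computation in which $S_0$ and $S_n$ are stable. Suppose that $P_\Delta=P_{S_n}\setminus P_{S_0}$ is normal and absolutely tight. Then there is a stable computation $S'_0,\dots,S'_n$ with $S'_0=S_0$ and $S'_n=S_n$.*

*Proof.* Put $P=P_{S_n}$ and $I=I_{S_n}$. By (S1), every rule of $P$ is active under $I$ and has a head C-atom true in $I$. By (ii), $S_0$ agrees with $I$.

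Let $S$ be any stable state that agrees with $I$ and has $P_{S_0}\subseteq P_S\subsetneq P$. We find $r\in P\setminus P_S$ such that $S+r$ is defined and stable. This suffices: after $n=|P_\Delta|$ such steps from $S_0$, we reach a state that agrees with $I$ and has rules $P$ and domain $D_{S_0}\cup D_{P_\Delta}$. By (ii) and (iii), $S_n$ has the same properties, so the two states are equal.

*Choice of the rule.* We look for $r\in P\setminus P_S$ with

$$I\cap D_{B(r)}\subseteq I_S.\tag{4}$$

If $I_S=I$, any remaining rule will do. Otherwise, as $G(P_\Delta)$ is finite and acyclic, some $a\in I\setminus I_S$ has no edge to an atom of $I\setminus I_S$.

Some $r\in P$ has a head C-atom $A$ with $I\models A$ and $a\in D_A$. If not, deleting $a$ would leave every true head C-atom untouched, so $I\setminus\{a\}$ would satisfy $(\star)$ for $P$ and $I$, contrary to the stability of $S_n$. Since $a\in I\setminus I_S$, we have $a\notin D_S$. Hence $r\notin P_S$ by (S2), and in particular $r\in P_\Delta$. By (3), $G(P_\Delta)$ has an edge from $a$ to every atom of $I\cap D_{B(r)}$. The choice of $a$ gives (4).

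*Stability.* By (4), every set between $I_S$ and $I$ coincides with $I$ on $D_{B(r)}$ and therefore satisfies $B(r)$. In particular, Lemma 1 applies to $r$. By normality, we can write $H(r)=\{A\}$. By (4), the interpretation of $S+r$ is then

$$J=I_S\cup I|_{D_A}.$$

It satisfies all rules of $S+r$ by (S1).

Let $K\subseteq J$ satisfy $(\star)$ for $P_S\cup\{r\}$ and $J$. On $D_S$, the set $K$ coincides with $K\cap I_S$, and $J$ coincides with $I_S$. So $K\cap I_S$ satisfies $(\star)$ for $P_S$ and $I_S$, and the stability of $S$ gives $I_S\subseteq K$. Hence $K\models B(r)$, and $(\star)$ applied to $r$ gives $I|_{D_A}=J|_{D_A}\subseteq K$. Thus $K=J$, and $S+r$ is stable. ∎

**Corollary 2.** *Every answer set $I$ of a normal and absolutely tight C-program $P$ is the final interpretation of a rooted stable computation that has succeeded for $P$.*

*Proof.* Apply Theorem 1(b) to the empty state, which is stable. Then apply Theorem 2 with $P_\Delta=P^I\subseteq P$. ∎

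**Example 1.** A C-literal is *convex* if it holds in $J$ whenever it holds in some $I\subseteq J$ and in some $K\supseteq J$. A C-program is convex if all its C-literals are. The program of Section 1 is not convex, since the body of $r_3$ holds in $\emptyset$ and $\{a,b\}$ but not in $\{a\}$. It is normal, and its only dependency edges lead from $c$ to $a$ and $b$, so Corollary 2 applies. Although $r_3$ is active from the start, Condition (4) postpones it until both facts have been applied.

Neither absolute tightness nor normality can simply be omitted from Theorem 2, as Examples 3 and 4 of Oetsch et al. (2018) show.

## 4 Related Work

The closest work is that of Oetsch et al. (2018), whose framework is also developed in the dissertation of Pührer (2014). We know of no later proof of their theorems.

Our soundness argument is theirs and is included only to keep the account self-contained. Two ingredients of the completeness proof also occur in their induction step: taking truth values from the target answer set, and testing the current interpretation against $(\star)$. Letting a fixed model guide a bottom-up construction is an older idea, found in the canonical computations for programs with monotone constraints (Marek and Truszczyński 2004; Liu and Truszczyński 2006).

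The completeness proofs differ in two respects. First, the original treats the case in which no rules remain separately, using the unfounded-set characterisation of Oetsch et al. (2012). In our proof, a single application of $(\star)$ shows that neither an atom nor an active rule is missing. No connection between answer sets and unfounded sets is needed.

Second, the original constructs a successor and then needs to know that it is a state. This is obtained from its Corollary 2 and Theorem 1, whose proof transfers each condition of external support between two interpretations, once in each direction. We construct a state and check that it is a successor. The reason behind both arguments is that a step leaves the domains of earlier rules unchanged. Stated once as locality, this fact disposes of the individual transfers. Indeed, our proofs remain valid for any notion of support that inspects only the domain of the rule.

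For stable computations, the original proof introduces a second dependency graph on rules, relates its cycles to those of $G(P)$, and sorts the rules topologically. It then verifies Conditions (iv) and (vi) by separate arguments by contradiction, the second of which uses convexity. Condition (4) replaces all of this, because it fixes the truth value of the body on the whole interval between $I_S$ and $I$.

The techniques used around (4) are classical. Choosing a missing atom that depends on no missing atom is the standard step in proofs of the theorem of Fages (1994); see Babovich et al. (2000) and Erdem and Lifschitz (2003, Lemma 5). Finding a supporting rule by deleting a single atom appears in Lemma 2 of the latter paper. Restricting $K$ to the old domain is in the spirit of the splitting technique of Lifschitz and Turner (1994).

## 5 Conclusion

Soundness and completeness of stepping follow from the definition of an answer set and one lemma on extending a state towards a target. The same lemma yields stable computations between stable states when the added rules are normal and absolutely tight, whether or not they are convex. For this class, Condition (4) tells a debugger with a given target which rule it can safely apply next.
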